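\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title[Optimal correction of case count data]{Optimal correction of selection bias and measurement error in case count data using repeated surveys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Case counts come from self-selected individuals and imperfect tests. Dempsey proposed correcting them with propensities estimated from repeated small surveys, and stated a rate and a sandwich variance for a logistic propensity of fixed dimension. We determine how accurate such a correction can be. Weights computed in one randomly ordered pass through the records satisfy a finite-sample error expansion whenever the inverse propensity lies in a reproducing kernel Hilbert space with bounded kernel. No outcome model, eigenvalue condition or continuity of the population over time is needed. In a local regime the expansion gives equal-tailed confidence intervals of asymptotically optimal length, including the constant, for regular and irregular problems alike. We then consider logistic selection with coefficients of H\"older smoothness $\beta$, and $L$ waves of about $m$ tests and $n$ survey respondents. The minimax error is of order
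$\min\{n^{-1/2},(nL)^{-\beta/(2\beta+1)}\}+m^{-1/2}$, plus the error of the validation studies. When the waves overlap, this holds in every covariate dimension.
\end{abstract}

\maketitle

\section{Introduction}

During the COVID-19 pandemic, health departments reported very large numbers of diagnostic tests, while random samples of the population were small. The people who sought a test were not representative, and the tests made errors. More testing does not remove either source of bias \citep{Meng,Dempsey}.

\citet{Dempsey} combined the two kinds of data. Surveys that record only covariates identify the propensity to be tested, and a kernel-smoothed pseudo-likelihood lets this propensity change over time. Lemmas 4.1 and 4.2 of the arXiv version state that the resulting inverse-probability weighted (IPW) and doubly robust estimators have error $O_p(\bar n^{-1/2})$, and give sandwich variances. Here $\bar n$ is the kernel-weighted number of survey respondents. The propensity is logistic of fixed dimension, and the covariate distribution is continuous in time. The smoothing bias is not quantified and optimality is not considered.

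Our first objective is a finite-sample version of these lemmas under weaker assumptions. Theorem~\ref{thm:expansion} allows an infinite-dimensional propensity model, any survey calendar, covariates that depend on earlier tests, and a population that changes arbitrarily between waves. The usual estimator can be the starting value of our procedure. Corollary~\ref{cor:dr} covers the doubly robust estimator, with both working models allowed to be wrong.

Our second objective is to find the best attainable accuracy. Theorem~\ref{thm:exact} identifies it, with its exact constant, as a function of the population history and the survey calendar. Theorem~\ref{thm:logistic} gives the minimax rate in the logistic model. It shows when the rate $\bar n^{-1/2}$ is possible at all. For coefficients of smoothness greater than one, it also improves the exponent that smoothing with a nonnegative kernel can achieve in real time (Remark~\ref{rem:saturation}).

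\begin{remark}[Scope]
Like \citet{Dempsey}, we assume that the recorded covariates explain selection and that the surveys are probability samples. We also use individual identifiers, so that records of the same person can be kept together. The paper is theoretical and does not reanalyze the Indiana data.
\end{remark}

\subsection{Related work}

At a single time point, \citet{Chen} developed parametric IPW and doubly robust inference for nonprobability samples. \citet{Seaman} allow machine learning estimators under a condition on the product of the propensity and outcome errors, \citet{Wang} use functional calibration, and \citet{Morikawa} derive efficient estimators when the survey also measures the outcome. \citet{Rosin} combine standardization with the misclassification correction of \citet{Rogan}. Over time, \citet{Dyrkton} place a random walk prior on the selection bias, and \citet{Lee} filter weighted estimates from scheduled testing. These papers do not give optimal error bounds under a drifting propensity.

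The closest optimality theory places the \emph{outcome regression} in a reproducing kernel Hilbert space (RKHS). \citet{Hirshberg} prove efficiency under overlap. \citet{Mou} attain an instance-dependent minimax bound without overlap, up to a constant factor and under regularity conditions on the space. Our quantity $V$ is the analogue of their variance functional. We leave the outcome unrestricted, so the unknown function enters through a moment equation whose coefficients are themselves noisy. The modulus of continuity and the bias-aware intervals we use come from the Gaussian theory of \citet{Donoho} and \citet{Armstrong}.

Our algorithm also has clear ancestors. It takes stochastic gradient steps on the least-squares density ratio loss of \citet{Kanamori}. Evaluating each weight before updating is the idea of online targeted learning \citep{Lendle}. The split into a martingale and an observable imbalance, and its link to gradient descent run in reverse, follow the $W$-decorrelation of \citet{Deshpande}. The new step is Lemma~\ref{lem:energy}: with a particular step size and a random order, one pass reproduces the \emph{population} ridge solution, with leading constant one and no spectral assumptions. In Section~\ref{sec:logistic}, embedding a logistic class in an RKHS follows an idea of \citet{Shalev}. The fixed-dimensional case uses standard local estimating equations \citep{Carroll}; see \citet{Holzmann} for local polynomial density ratios.

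\section{Testing and survey data}

\subsection{Diagnostic testing}

Individuals $j=1,\dots,N$ are followed over finitely many waves $s$, and $t$ is the wave of interest. An individual may be a non-resident at some waves. Non-residents are neither tested nor surveyed, and all sums run over residents. The population is \emph{closed} if everyone is always resident.

A resident has covariates $X_{j,s}$, infection status $Y_{j,s}\in\{0,1\}$ and potential test result $Y^\star_{j,s}\in\{0,1\}$. Put $Z_{j,s}=(s,X_{j,s})$, and let $I_{j,s}$ indicate a test. A test reveals $(X_{j,s},Y^\star_{j,s})$. The target is the prevalence $\bar Y_t$ among residents. Let $N_s$ be the expected number of residents, and define the distribution $P_s$ by
$P_s\varphi=N_s^{-1}E\sum_j\varphi(X_{j,s},Y_{j,s},Y_{j,s}^\star)$.

\begin{itemize}
\item[(A1)] The histories of different individuals are independent, with arbitrary and possibly different laws. Given an individual's past and $(X_{j,s},Y_{j,s})$, the result $Y^\star_{j,s}$ is Bernoulli with mean $FP+\chi Y_{j,s}$, where $\chi=1-FP-FN$. Given these variables and $Y^\star_{j,s}$, a test is taken with probability $\pi(Z_{j,s})$.
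\item[(A2)] For a known working propensity $\pi_0(z)\in(0,1]$, the ratio $w=\pi_0/\pi$ takes values in $[1/K,K]$.
\end{itemize}

A fixed finite population is the case of non-random covariates and statuses. Contagion is thus handled by conditioning on the course of the epidemic, as in design-based inference. The function $\pi_0$ may be a constant that sets the scale of testing.

We assume $FP,FN\le1/3$. The estimates $\widehat{FP},\widehat{FN}$ are the error proportions, truncated at $1/3$, in independent validation samples of sizes $n_{FP},n_{FN}$. Write $\hat\chi=1-\widehat{FP}-\widehat{FN}$.

\subsection{Probabilistic samples}

A survey reveals only $X_{j,s}$. Let $\omega_{j,s}$ be the design weight, set to zero for individuals who are not sampled.

\begin{itemize}
\item[(A3)] There are known $\rho_s\ge0$ with $\sum_s\rho_s\le1$ such that, given all histories, every array $b$ supported on waves with $\rho_s>0$ satisfies
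\[
E\sum_{j,s}b_{j,s}(\omega_{j,s}-1)=0,\qquad
\operatorname{var}\sum_{j,s}b_{j,s}\omega_{j,s}\le\sum_{j,s}b_{j,s}^2/\rho_s .
\]
\end{itemize}

For independent Bernoulli or simple random samples, $\rho_s$ is the sampling fraction. Other designs are covered by reducing $\rho_s$. A wave without a survey has $\rho_s=0$.

\section{Improvements to prevalence estimation}

\subsection{Selection propensity estimation}

Let $k$ be a kernel on the points $z=(s,x)$, with separable RKHS $H$ and $k(z,z)\le\kappa^2$. Write $k_z=k(z,\cdot)$, so that $f(z)=\ip f{k_z}$ and $|f(z)|\le\kappa\|f\|$. Set
\[
a_{j,s}=\min\{\rho_s,\pi_0(Z_{j,s})\},\qquad
\xi_{j,s}=a_{j,s}I_{j,s}/\pi_0(Z_{j,s}).
\]

Give each individual a uniform label $U_j\in(0,1)$, independently of everything else. Start from a function $\tilde w$, for instance $\tilde w=1$ or an estimate computed from the same data. Visit the individuals in \emph{decreasing} order of $U_j$. On reaching $j$, record the current function as $\hat w_j$ and then replace it by
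\begin{equation}\label{eq:pass}
\hat w_j+\frac1{U_j+\kappa}\sum_s\big\{a_{j,s}\omega_{j,s}-\xi_{j,s}\hat w_j(Z_{j,s})\big\}k_{Z_{j,s}} .
\end{equation}
Unobserved individuals change nothing and can be skipped. The pass does not use test results.

\subsection{An IPW estimator and its error decomposition}

For a bounded function $c(x,y^\star)$, put $c_j=c(X_{j,t},Y^\star_{j,t})$ and
\[
T(c)=\frac1{N_t}\sum_jc_j,\qquad
\hat T(c)=\frac1{N_t}\sum_j\frac{I_{j,t}\,\hat w_j(Z_{j,t})}{\pi_0(Z_{j,t})}\,c_j .
\]
The weighted positivity and the prevalence estimate are
\begin{equation}\label{eq:est}
\hat y=\frac{\hat T(y^\star)}{\hat T(1)},\qquad
\hat Y_t=\frac{\hat y-\widehat{FP}}{\hat\chi}.
\end{equation}
Both are truncated to $[0,1]$, with $\hat y=0$ if $\hat T(1)=0$. Neither requires $N_t$.

To describe the error, define
\[
v_j=\frac{I_{j,t}c_j}{N_t\pi_0(Z_{j,t})}k_{Z_{j,t}},\qquad
A_jf=\sum_s\xi_{j,s}f(Z_{j,s})k_{Z_{j,s}},
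\]
and the population quantities
\begin{gather*}
v=E\sum_jv_j,\qquad \Sigma=E\sum_jA_j,\qquad q=(1+\Sigma)^{-1}v,\qquad V=\ip vq,\\
\tau^2=\frac1{N_t^2}E\sum_j\frac{I_{j,t}c_j^2}{\pi_0(Z_{j,t})^2},\qquad
\bar n=E\sum_{j,s}a_{j,s}.
\end{gather*}
The operator $\Sigma$ measures the information about $w$ in the surveys, and $\tau^2$ measures the noise in the tests at wave $t$. Let $\bar c$ be the conditional mean of $c$ given $X$ under $P_t$. Finally, for a function $\varphi$ put
\[
M_0=\frac1{N_t}\sum_j\Big(\frac{I_{j,t}}{\pi(Z_{j,t})}-1\Big)c_j,\qquad
M(\varphi)=\sum_{j,s}a_{j,s}\Big(\omega_{j,s}-\frac{I_{j,s}}{\pi(Z_{j,s})}\Big)\varphi(Z_{j,s}).
\]
Both have mean zero when $\varphi$ is non-random.

\begin{theorem}[Finite-sample expansion]\label{thm:expansion}
Assume (A1)--(A3) and $0<\kappa\le1/(32K)$. Suppose $\tilde w-w=f+e$, where $f\in H$ may be random, $\|f\|\le B$, and $e$ is non-random with $|e|\le\varepsilon$.

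(i) If $e=0$, then
\begin{equation}\label{eq:expansion}
\hat T(c)-T(c)=M_0+M(q)+\ip fq+\mathrm{Rem},
\end{equation}
where $E\,\mathrm{Rem}^2\le48K(2K^2+B^2)\,\kappa\,(V+\tau^2)$.

(ii) In general, with $C$ depending only on $K$,
\begin{equation}\label{eq:risk}
E|\hat T(c)-T(c)|\le C\Big\{\big(1+B+\varepsilon+\varepsilon\sqrt{\bar n}\big)\sqrt{V+\tau^2}+\varepsilon P_t|\bar c|\Big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:decomp}. The bound on $\kappa$ is only a normalization, since rescaling $k$ rescales $B$. The first two terms in \eqref{eq:expansion} are sampling noise and the third is the smoothing bias.

The proof uses a second pass, which also provides standard errors. Start with $r(0)=0\in H$. Let $r(u)$ be constant between labels, and at $u=U_j$ set
\begin{equation}\label{eq:reverse}
g_j=\frac{r(U_j-)}{U_j+\kappa},\qquad r(U_j)=r(U_j-)+v_j-A_jg_j .
\end{equation}
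Write $r=r(1)$. If the jumps were replaced by their average, $r'(u)=v-\Sigma r(u)/u$ would have the solution $r(u)=uq$. This explains the step size. Lemma~\ref{lem:energy} shows that $g_j$ and $r$ are indeed close to $q$.

\begin{remark}[Why not solve the calibration equation?]
Take one wave, $w=\tilde w=1$, $\pi_0=m/N$ and $\rho_t=n/N$, with $n\le m\le N/2$. Let all covariate values be distinct, $k=\kappa^2\mathbf 1\{z=z'\}$ and $c=1$. Then $V+\tau^2=O(1/m)$. Solving the empirical ridge equation
$(1+\sum_jA_j)f=\sum_j(a_{j,t}\omega_{j,t}-\xi_{j,t})k_{Z_{j,t}}$ and using weights $1+f$ gives relative bias
$\kappa^2(n/N-n/m)/(1+\kappa^2n/m)$. This dominates $m^{-1/2}$ when $\kappa^2n\gg\sqrt m$. The one-pass weights have no bias in this example.
\end{remark}

\subsection{Time-varying propensities}\label{sec:time}

Consider a closed population with $\pi_0=m/N$ and $\rho_s=n/N$, where $m,n\ge1$. Keep a window of $h$ consecutive waves containing $t$, and put $u_s=(s-t)/h$. For a kernel $k_0$ on covariates, use
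\begin{equation}\label{eq:kernel}
k\big((s,x),(s',x')\big)=k_0(x,x')\sum_{i=0}^\ell(u_su_{s'})^i .
\end{equation}
The functions in $H$ are then polynomials of degree at most $\ell$ in time. In place of continuity of the population, assume overlap:
\begin{itemize}
\item[(O)] the covariate distributions satisfy $P_t\le K_0P_s$ for all $s$ in the window.
\end{itemize}

\begin{lemma}\label{lem:overlap}
In this setting, under (A1), (A2), (O) and $|c|\le1$, we have $\bar n=h\min(n,m)$, $\tau^2\le K/m$ and $V\le C\,P_t\bar c^{\,2}/\bar n$. The constant depends only on $K,K_0,\ell$.
\end{lemma}

See Appendix~\ref{app:logistic}. The lemma allows the frequency of symptoms to double from one wave to the next.

\subsection{Asymptotics}

We now seek the exact constant. Let $\mu_t=P_tY$ and $\mu_t^\star=FP+\chi\mu_t$, and take $c=y^\star-\mu_t^\star$. Define
\[
\sigma^2=\tau^2+(1-\mu_t)^2\frac{FP(1-FP)}{n_{FP}}+\mu_t^2\frac{FN(1-FN)}{n_{FN}} .
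\]
Fix $\alpha\in(0,1/2)$, let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution, and put
\begin{equation}\label{eq:R}
R=\frac1\chi\max\big\{\ip vf+\sigma b:\ f\in H,\ b\in\mathbb R,\ \|f\|\le1,\ \ip f{\Sigma f}+b^2\le z_\alpha^2\big\}.
\end{equation}
When $w=1$, the term $\ip vf$ is the covariance between test results and a change $f$ in the inverse propensity. Thus $R$ is essentially the largest selection bias that the data cannot detect.

Consider a sequence of problems satisfying (A1)--(A3) and the following conditions. All other features, including $H$ and the number of waves, may vary along the sequence.
\begin{itemize}
\item[(B1)] $\|w-1\|\le1$ and $\kappa\to0$, at any rate.
\item[(B2)] The surveys are independent Bernoulli samples with rates $\rho_s$. Also $\sup\pi_0\to0$, $\sup_{s,x}\rho_s/\pi_0(s,x)\to0$, and $N_t\pi_0(t,x)\asymp m\to\infty$ uniformly in $x$.
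\item[(B3)] $n_{FP},n_{FN}\to\infty$, and $FP,FN$ stay in a compact subset of $(0,1/3)$.
\end{itemize}
Condition (B1) describes a shrinking neighborhood of the working propensity, as in local minimax theory. Condition (B2) says that tests are rare but outnumber survey respondents. Overlap is not assumed.

Fix $\epsilon\in(0,1)$ and a finite geometric grid with ratio $1+\epsilon$ covering $[\epsilon z_\alpha^2,z_\alpha^2/\epsilon]$. For each $\lambda$ in the grid, compute \eqref{eq:est} with $\tilde w=1$, kernel $k/\lambda$, and $\kappa/\sqrt\lambda$ in place of $\kappa$. Run \eqref{eq:reverse} with the same kernel, with $c=y^\star-\hat y$, and with $N_t$ replaced by $\sum_jI_{j,t}/\pi_0(Z_{j,t})$. Make these two substitutions in the sum defining $\tau^2$, drop its expectation, and insert $\hat Y_t,\widehat{FP},\widehat{FN}$ to obtain $\hat\sigma^2$. Put
\[
\hat R_\lambda=\frac1{\hat\chi}\Big\{z_\alpha\Big(\hat\sigma^2+\sum_{j,s}\xi_{j,s}g_j(Z_{j,s})^2\Big)^{1/2}+\lambda\|r\|\Big\},
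\]
where the norm is that of the original kernel $k$. Choose $\hat\lambda$ to minimize $(1+\epsilon U'_\lambda)\hat R_\lambda$, where the $U'_\lambda$ are new independent uniforms that break near ties. Report the corresponding $\hat Y_t$ and $\hat R=(1+\epsilon)\hat R_{\hat\lambda}$.

\begin{theorem}[Exact optimal accuracy]\label{thm:exact}
(i) Along every such sequence, $\PP\{\hat R\le(1+\epsilon)^4R\}\to1$ and
\[
\limsup\PP(\hat Y_t-\bar Y_t>\hat R)\le\alpha,\qquad
\limsup\PP(\bar Y_t-\hat Y_t>\hat R)\le\alpha .
\]

(ii) Let $\PP_0$ be any such sequence with $w=1$, identically distributed individuals and independent waves. Suppose that the probabilities of residence are bounded away from one, and that $P_s(Y=1\mid X)$ is bounded away from zero and one. Let $R$ be computed under $\PP_0$. There are sequences $\PP_+,\PP_-$ satisfying (A1)--(A3) and (B1)--(B3), with the same $k,\pi_0,\rho$ and with $R(\PP_\pm)/R\to1$, such that every estimator $\tilde Y$ has
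\[
\liminf\Big[\PP_+\{\bar Y_t-\tilde Y>(1-\epsilon)R\}+\PP_-\{\tilde Y-\bar Y_t>(1-\epsilon)R\}\Big]>2\alpha .
\]
\end{theorem}

The proof is in Appendix~\ref{app:asymp}. Since $\epsilon$ is arbitrary, $R$ is the smallest radius at which both error probabilities can be held to $\alpha$. When the constraint $\|f\|\le1$ is inactive, $R=z_\alpha\{\sigma^2+\ip v{\Sigma^{-1}v}\}^{1/2}/\chi$, which is the familiar form based on an efficient variance. Formula \eqref{eq:R} remains valid when that variance is infinite.

\subsection{Doubly robust estimation}

Let $\nu(x)\in[0,1]$ be a fixed forecast of the probability of a positive result at wave $t$, obtained for example from an epidemic model. Let $\hat T^R$ be any survey estimate of $T(\nu)$, such as the one in \citet{Dempsey}. Define
\[
\hat T^{DR}=\hat T(y^\star-\nu)+\hat T^R,\qquad
\delta^2=P_t\{P_t(Y^\star=1\mid X)-\nu(X)\}^2 .
\]
Substituting Lemma~\ref{lem:overlap} into \eqref{eq:risk} gives the following bound.

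\begin{corollary}\label{cor:dr}
Under the assumptions of Theorem~\ref{thm:expansion} and Lemma~\ref{lem:overlap},
\[
E|\hat T^{DR}-T(y^\star)|\le
C(1+B)\Big(\frac\delta{\sqrt{\bar n}}+\frac1{\sqrt m}\Big)
+C\varepsilon\Big(\delta+\sqrt{\frac{\bar n}m}\Big)
+E|\hat T^R-T(\nu)| .
\]
\end{corollary}

If the propensity model is right, the first two terms are $O(\bar n^{-1/2}+m^{-1/2})$ for every forecast. If the forecast is right, take $\tilde w=1$, $B=0$ and $\varepsilon=K$. They are then $O(\sqrt{\bar n/m})$ for every propensity satisfying (A2).

\section{Prevalence under time-varying logistic selection}\label{sec:logistic}

We return to the model of \citet{Dempsey}. The population is closed and $N$ is known. There are $L$ waves, each with an independent simple random sample of size $n$, and $nL\le N$. The covariates lie in the unit ball of $\mathbb R^p$, and
\begin{equation}\label{eq:logit}
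\operatorname{logit}\pi(s,x)=\log(m/N)+x^\top\theta(s/L),\qquad \|\theta\|_{C^\beta}\le B_0 .
\end{equation}
The known offset, with $1\le m\le N$, makes the expected number of tests per wave of order $m$. With $\ell=\lceil\beta\rceil-1$, the norm bounds the derivatives of $\theta$ on $[0,1]$ up to order $\ell$ and the $(\beta-\ell)$-H\"older constant of the last one, all in Euclidean norm.

We assume either (O), with $p$ arbitrary, or the classical design condition
\begin{itemize}
\item[(E)] $p\le K_0$, and all eigenvalues of every $P_s(XX^\top)$ are at least $1/K_0$.
\end{itemize}
Put
\[
\varrho=\min\{n^{-1/2},(nL)^{-\beta/(2\beta+1)}\},\qquad
\mathfrak r=\varrho+m^{-1/2}+n_{FP}^{-1/2}+n_{FN}^{-1/2}.
\]

\begin{theorem}[Minimax rate]\label{thm:logistic}
Assume (A1) and \eqref{eq:logit}, and let $t\in\{1,\dots,L\}$.

(i) Under either (O) or (E) there is an estimator with $E|\hat Y_t-\bar Y_t|\le C\mathfrak r$, where $C$ depends only on $\beta,B_0,K_0$. Under (O) it is \eqref{eq:est}, with the kernel \eqref{eq:kernel}, $k_0\propto e^{x^\top x'}$, and $h=\lceil L(nL)^{-1/(2\beta+1)}\rceil$.

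(ii) If $p\ge2$ and $K_0\ge4$, every estimator has $E|\tilde Y-\bar Y_t|\ge\mathfrak r/C$ under some law that satisfies (O), and also (E) when $p=2$.
\end{theorem}

The proof is in Appendix~\ref{app:logistic}. The theorem includes real-time estimation, $t=L$. It also includes $n=1$ and, under (O), dimensions $p$ larger than the total number of respondents. In that case the Hessian of the pseudo-likelihood is singular.

The laws used in part (ii) have covariate distributions that are smooth in time. Hence a uniform $\bar n^{-1/2}$ bound, as in Lemmas 4.1 and 4.2 of \citet{Dempsey}, needs the additional restriction
\[
\bar n\lesssim\min\big[m,\ n_{FP},\ n_{FN},\ \max\{n,(nL)^{2\beta/(2\beta+1)}\}\big].
\]
Part (i) attains the largest such $\bar n$.

\begin{remark}[Nonnegative smoothing kernels]\label{rem:saturation}
Take the two-stratum model \eqref{eq:two} below, with $b(u)$ a small multiple of $1-u$, $t=L$ and perfect tests. To isolate the survey error, replace the test counts by their expectations. The smoothed pseudo-likelihood estimator then equals $\sum_s\gamma_s\hat P_s$, where $\hat P_s$ is the survey proportion in the first stratum and $\gamma_s\ge0$ are the normalized kernel weights.

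Let $D=\sum_s\gamma_s(L-s)$. The bias is of order $D/L$. At least half the weight lies on waves with $L-s\le2D$, so the variance is at least of order $1/\{n(1+D)\}$. For every bandwidth, the root mean squared error is therefore at least of order $\min\{n^{-1/2},(nL)^{-1/3}\}$. When $\beta>1$ and $L$ grows as fast as a power of $n$ greater than $1/(2\beta)$, this exceeds $\varrho$ by a polynomial factor.
\end{remark}

\section{Discussion}

\subsection*{What more data can achieve}

The terms of $\mathfrak r$ are controlled by different studies. Once $m$ exceeds $\varrho^{-2}$, further tests do not improve the rate. A covariate-only survey with one respondent per wave is enough for consistency as the other sample sizes and the number of waves grow. Under overlap, bounded logistic models can include arbitrarily many covariates at no cost in rate. The validation samples impose a floor that neither tests nor surveys can lower. Formula \eqref{eq:R} allows survey calendars to be compared by their optimal interval lengths.

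\subsection*{Remaining limitations}

The bandwidth in Theorem~\ref{thm:logistic} uses $\beta$, and the intervals in Theorem~\ref{thm:exact} use a specified ball for $w$. We do not treat adaptation to these choices. The exact lower bound concerns independent waves with an unknown number of residents. Known totals, or repeated tests of the same people, may permit a smaller constant or even a faster rate for particular histories. We have not determined the exact radius in those settings, although Theorem~\ref{thm:logistic} shows that the worst-case rate is unaffected.

\subsection*{Implementation}

Each pass takes at most quadratically many kernel evaluations in the number of records and requires no matrix inversion. Individual weights can be negative and depend on the random order. This randomness is included in all of the bounds.

\appendix

\section{Notation glossary}

In sums over $(j,s)$ we omit the subscripts of $a,\xi,I,\omega$ and the argument $Z_{j,s}$ of functions. We also use the following notation.
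\begin{itemize}
\item $\Sigma_j=EA_j$ and $\bar v_j=Ev_j$ are the contributions of individual $j$ to $\Sigma$ and $v$.
\item $\|f\|_j^2=\ip f{\Sigma_jf}=E\sum_s(a/w)f^2$. For random $f$, the function is held fixed in this expectation.
\item $Q=\ip q{\Sigma q}$, so that $V=Q+\|q\|^2$.
\item $G=\sum_jE\|g_j\|_j^2$.
\item $\eta(u)=1/(u+\kappa)$, $\eta_j=\eta(U_j)$ and $g(u)=\eta(u)r(u)$.
\end{itemize}

\section{Derivation of the error decomposition}\label{app:decomp}

\subsection{An exact identity}

For any function $\varphi$, define the imbalance
\[
\mathcal I(\varphi)=\frac1{N_t}\sum_j\frac{I_{j,t}c_j\varphi(Z_{j,t})}{\pi_0(Z_{j,t})}-\sum_{j,s}\xi g_j\varphi .
\]
By \eqref{eq:reverse}, $\mathcal I(\varphi)=\ip r\varphi$ when $\varphi\in H$. Write $M(g)=\sum_{j,s}a(\omega-I/\pi)g_j$. We claim that
\begin{equation}\label{eq:identity}
\hat T(c)-T(c)=M_0+M(g)+\mathcal I(\tilde w-w).
\end{equation}

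Put $F_j=\hat w_j-\tilde w\in H$ and $B_j=\sum_s(a\omega-\xi\tilde w)k_{Z_{j,s}}$. The update \eqref{eq:pass} changes $F_j$ to $F_j^+=F_j+\eta_j(B_j-A_jF_j)$. Since $A_j$ is self-adjoint,
\[
\ip{F_j}{r(U_j)}-\ip{F_j^+}{r(U_j-)}=\ip{F_j}{v_j}-\ip{B_j}{g_j}.
\]
Summed over $j$, the left side telescopes to zero, because $F_j=0$ at the largest label and $r=0$ before the smallest. Hence $\hat T(c)=\sum_{j,s}a\omega g_j+\mathcal I(\tilde w)$. Adding and subtracting $\mathcal I(w)$ gives \eqref{eq:identity}. Neither $g_j$ nor $r$ depends on $\tilde w$ or on the surveys.

\subsection{One pass recovers the population solution}

\begin{lemma}\label{lem:energy}
Under (A1)--(A3) and $\kappa\le1/(32K)$,
\[
\Delta:=\sum_jE\|g_j-q\|_j^2+E\|r-q\|^2=G+E\|r\|^2-V\le48K\kappa(V+\tau^2).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} We have $0\le\xi_{j,s}\le1$. Its conditional mean just before the testing decision is $a/w$, and $\sum_sa/w\le K$. For fixed $f\in H$, split $\sum_s\xi|f|$ into a martingale and its compensator. Applying Cauchy--Schwarz to the compensator gives
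\begin{equation}\label{eq:moment}
E\Big(\sum_s\xi|f|\Big)^2\le2E\sum_s\xi^2f^2+2K\,E\sum_s\frac aw f^2\le4K\|f\|_j^2 .
\end{equation}
Therefore $E\|A_jf\|^2\le4K\kappa^2\|f\|_j^2$. By Jensen's inequality $\|\Sigma_jf\|^2$ has the same bound, so $0\preceq\Sigma_j\preceq4K\kappa^2\preceq\kappa$. Also $\sum_jE\|v_j\|^2\le\kappa^2\tau^2$. The history of $j$ is independent of $(g_j,U_j)$, so
\begin{equation}\label{eq:jumps}
\sum_jE\|v_j-A_jg_j\|^2\le2\kappa^2(\tau^2+4KG).
\end{equation}

\emph{Step 2: an energy inequality.} Between labels, $\eta(u)\|r(u)\|^2$ has derivative $-\|g(u)\|^2$. Its jump at $U_j$ is
\[
2\ip{g_j}{v_j-A_jg_j}+\eta_j\|v_j-A_jg_j\|^2 .
\]
Take expectations and use $\eta_j\le1/\kappa$ and \eqref{eq:jumps}:
\begin{equation}\label{eq:energy}
\frac{E\|r\|^2}{1+\kappa}+\int_0^1E\|g(u)\|^2du+2G
\le2\sum_j\ip{Eg_j}{\bar v_j}+2\kappa(\tau^2+4KG).
\end{equation}

\emph{Step 3: deleting one individual.} Let $r^{(j)}$ be the process run without $j$. It is independent of $U_j$, and $r(U_j-)=r^{(j)}(U_j)$ almost surely. Thus $Eg_j=\int_0^1\eta(u)Er^{(j)}(u)\,du$. Moreover,
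\[
r(u)-r^{(j)}(u)=\mathbf 1\{U_j\le u\}\prod_{i:\,U_j<U_i\le u}(1-\eta_iA_i)\;(v_j-A_jg_j),
\]
with later factors on the left. Given the labels, the factors are independent of each other and of $v_j-A_jg_j$. Their means $1-\eta_i\Sigma_i$ are contractions by Step 1. Hence $\|E\{r(u)-r^{(j)}(u)\}\|\le E\|v_j-A_jg_j\|$. With $\bar g=\int_0^1Eg(u)\,du$, inequality \eqref{eq:jumps} gives
\begin{equation}\label{eq:loo}
\sum_j\|Eg_j-\bar g\|^2\le2(\tau^2+4KG).
\end{equation}

\emph{Step 4: comparison with $q$.} Put $d_j=\bar v_j-\Sigma_jq$. Then $\sum_jd_j=q$ and $\sum_j\|d_j\|^2\le2\kappa^2(\tau^2+4KQ)$. By Cauchy--Schwarz and \eqref{eq:loo},
\begin{align*}
2\sum_j\ip{Eg_j}{\bar v_j}
&=2\sum_j\ip{Eg_j}{\Sigma_jq}+2\ip{\bar g}q+2\sum_j\ip{Eg_j-\bar g}{d_j}\\
&\le G+Q+\int_0^1E\|g(u)\|^2du+\|q\|^2+2\kappa(2\tau^2+4KG+4KQ).
\end{align*}
Inserting this in \eqref{eq:energy} and using $Q\le V$ yields
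\[
(1-16K\kappa)(G+E\|r\|^2)\le(1+8K\kappa)V+6\kappa\tau^2 .
\]
Since $16K\kappa\le1/2$, we obtain $G+E\|r\|^2-V\le48K\kappa V+12\kappa\tau^2$. Finally, $Er+\sum_j\Sigma_jEg_j=v$. Expanding the squares in $\Delta$ therefore gives $\Delta=G+E\|r\|^2-2\ip vq+V$, which is the stated equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}

Write $\omega-I/\pi=(\omega-1)-(I/\pi-1)$. The survey part of $M(g)$ has mean zero given all histories and labels, and (A3) bounds its variance. The test part is a martingale if individuals are ordered by increasing label and each individual's waves are taken chronologically. The two parts are orthogonal, so
\[
EM(g)^2\le E\sum_{j,s}a^2\Big(\frac1{\rho_s}+\frac1\pi\Big)g_j^2\le E\sum_{j,s}a(1+w)g_j^2\le2K^2G .
\]
Terms with $\rho_s=0$ vanish. The same argument gives $E\{M(g)-M(q)\}^2\le2K^2\sum_jE\|g_j-q\|_j^2$.

If $e=0$, identity \eqref{eq:identity} shows that $\mathrm{Rem}=M(g)-M(q)+\ip f{r-q}$. Minkowski's inequality and Cauchy--Schwarz give $E\,\mathrm{Rem}^2\le(2K^2+B^2)\Delta$. This proves (i).

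For (ii), Lemma~\ref{lem:energy} gives $G+E\|r\|^2\le\frac52(V+\tau^2)$. Also $EM_0^2\le K^2\tau^2$ and $|\mathcal I(f)|\le B\|r\|$. The first sum in $\mathcal I(e)$ has mean $P_t(\bar ce/w)$ and variance at most $\varepsilon^2\tau^2$. By Cauchy--Schwarz, the second has expected absolute value at most $\varepsilon(K\bar nG)^{1/2}$. Inserting these bounds in \eqref{eq:identity} proves \eqref{eq:risk}. \qed

\section{Asymptotic derivations}\label{app:asymp}

Under (B1)--(B3), eventually $a_{j,s}=\rho_s$, and $w\to1$ uniformly. We may take $K=2$. Since $P_tc^2=\mu_t^\star(1-\mu_t^\star)\asymp1$, we have $\tau^2\asymp1/m$ and $R\gtrsim m^{-1/2}$. Also $m/N_t\to0$. Thus $T(c)$ and $\bar Y_t-\mu_t$, which are $O_p(N_t^{-1/2})$, are $o_p(R)$.

\subsection{Approximating the radius on the grid}

Put
\begin{gather*}
q_\lambda=(\lambda+\Sigma)^{-1}v,\qquad Q_\lambda=\ip{q_\lambda}{\Sigma q_\lambda},\qquad \sigma_\lambda^2=\sigma^2+Q_\lambda,\\
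R_\lambda=(z_\alpha\sigma_\lambda+\lambda\|q_\lambda\|)/\chi .
\end{gather*}
Since $v=\Sigma q_\lambda+\lambda q_\lambda$, Cauchy--Schwarz gives $R\le R_\lambda$. Conversely, $(f,b)=\gamma(q_\lambda,\sigma)$ is feasible in \eqref{eq:R} for $\gamma=\min(z_\alpha/\sigma_\lambda,1/\|q_\lambda\|)$. Therefore
\begin{equation}\label{eq:feasible}
\chi R\ge\gamma(\sigma_\lambda^2+\lambda\|q_\lambda\|^2).
\end{equation}

Let $\zeta_\lambda=\sigma_\lambda/(z_\alpha\|q_\lambda\|)$, possibly infinite. There are three cases.
\begin{itemize}
\item If $\zeta_\lambda\ge1$ at the smallest grid point, then $\chi R\ge z_\alpha\sigma_\lambda$ and $\lambda\|q_\lambda\|\le\epsilon z_\alpha\sigma_\lambda$ there.
\item If $\zeta_\lambda\le1$ at the largest grid point, then $\chi R\ge\lambda\|q_\lambda\|$ and $z_\alpha\sigma_\lambda\le\epsilon\lambda\|q_\lambda\|$ there.
\item Otherwise some grid point has $1\le\zeta_\lambda\le1+\epsilon$. Indeed, by the spectral theorem, one step up the grid multiplies each of $\sigma_\lambda$ and $\|q_\lambda\|$ by a factor in $[(1+\epsilon)^{-1},1]$. At this point \eqref{eq:feasible} reads $\chi R\ge z_\alpha\sigma_\lambda+\lambda\|q_\lambda\|/\zeta_\lambda$.
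\end{itemize}
In every case,
\begin{equation}\label{eq:grid}
R\le\min_\lambda R_\lambda\le(1+\epsilon)R .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}

\emph{Expansion.} Fix $\lambda$ in the grid. The kernel $k/\lambda$ has squared norm $\lambda\|\cdot\|^2$. For this kernel the function $q$ is $q_\lambda$, and $V+\tau^2=Q_\lambda+\lambda\|q_\lambda\|^2+\tau^2=O(R_\lambda^2)$. For the outcome $1$ instead of $c$, we have $V+\tau^2=O(\kappa^2+1/m)$. Hence $\hat T(1)\to1$ in probability, and Theorem~\ref{thm:expansion}(i) gives
\[
\hat y-\mu_t^\star=M_0+M(q_\lambda)+\lambda\ip{1-w}{q_\lambda}+o_p(R_\lambda).
\]
The test part of $M(q_\lambda)$ has second moment $O\{\sup(\rho_s/\pi_0)Q_\lambda\}=o(R_\lambda^2)$. Before its truncation, $\hat Y_t$ satisfies
\begin{equation}\label{eq:rg}
\hat\chi(\hat Y_t-\mu_t)=(\hat y-\mu_t^\star)-(1-\mu_t)(\widehat{FP}-FP)+\mu_t(\widehat{FN}-FN).
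\end{equation}
The truncations of $\hat y,\widehat{FP},\widehat{FN}$ are inactive with probability tending to one, and that of $\hat Y_t$ can only reduce either one-sided error. We may therefore ignore them and write
\[
\chi(\hat Y_t-\bar Y_t)=\Xi+\lambda\ip{1-w}{q_\lambda}+o_p(R_\lambda).
\]
Here $\Xi$ is the sum of $M_0$, the survey term $\sum_{j,s}\rho_s(\omega-1)q_\lambda$, and the two validation terms in \eqref{eq:rg} with untruncated proportions. The bias is at most $\lambda\|q_\lambda\|$ in absolute value.

\emph{Normal approximation.} Reveal the histories one at a time, then the survey indicators, and then the validation results. In this order $\Xi$ is a martingale. Its increments are bounded by $C/m$, $\kappa\|q_\lambda\|$, $(1-\mu_t)/n_{FP}$ or $\mu_t/n_{FN}$, all of which are $o(R_\lambda)$.

Its predictable variation is the validation variance plus
\[
\frac1{N_t^2}\sum_j\frac{1-\pi(Z_{j,t})}{\pi(Z_{j,t})}c_j^2+\sum_{j,s}\rho_s(1-\rho_s)q_\lambda^2 .
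\]
This sum has mean $(1+o(1))(\tau^2+Q_\lambda)$. Individuals contribute to it independently, each at most $C/(N_tm)+\kappa^2\|q_\lambda\|^2=o(R_\lambda^2)$. By Chebyshev's inequality the predictable variation is $\sigma_\lambda^2+o_p(R_\lambda^2)$.

A martingale array with uniformly vanishing increments, whose predictable variation converges in probability to a constant, is asymptotically centered normal with that variance \citep[Chapter 3]{Hall}. Apply this to $\Xi/R_\lambda$ along subsequences on which $\sigma_\lambda/R_\lambda$ converges, allowing a zero limit. For each sign,
\begin{equation}\label{eq:tail}
\limsup\PP\{\pm(\hat Y_t-\bar Y_t)>(1+\epsilon/2)R_\lambda\}\le\alpha .
\end{equation}

\emph{Estimating the radius.} First run \eqref{eq:reverse} with the true $c$ and $N_t$. Lemma~\ref{lem:energy} gives $\|r-q_\lambda\|=o_p(R_\lambda)$ and $\sum\xi(g_j-q_\lambda)^2=o_p(R_\lambda^2)$. The sum $\sum\xi q_\lambda^2$ has mean $Q_\lambda$. By \eqref{eq:moment}, its variance is at most $4K\kappa^2\|q_\lambda\|^2Q_\lambda=o(R_\lambda^4)$.

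The recursion is linear in $c$. Replacing $\mu_t^\star$ by $\hat y$ adds $O_p(R_\lambda)$ times the recursion for the outcome $1$. For that recursion, both $\|r\|$ and $\sum\xi g_j^2$ are $o_p(1)$ by Lemma~\ref{lem:energy}. Chebyshev's inequality shows that the estimates of $N_t$ and $\tau^2$ are ratio consistent. The validation terms then give $\hat\sigma=\sigma+o_p(R_\lambda)$. Hence $\hat R_\lambda/R_\lambda\to1$ in probability.

\emph{Selection.} Let $\lambda^\circ$ minimize $(1+\epsilon U'_\lambda)R_\lambda$. It is independent of the data and of the labels $U_j$. The grid is finite, and the variables $\log(1+\epsilon U'_\lambda)$ have bounded densities. So the chance of a near tie vanishes uniformly, and $\PP(\hat\lambda=\lambda^\circ)\to1$. Conditioning on $\lambda^\circ$ in \eqref{eq:tail} proves both coverage bounds. By \eqref{eq:grid}, $\hat R\le(1+\epsilon)^3R(1+o_p(1))$, which proves the length bound. \qed

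\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

\emph{The alternatives.} Take a maximizer in \eqref{eq:R}, which exists by weak compactness. By symmetry, both terms of its objective are nonnegative. Multiply it by $\pm(1-\epsilon/2)$ and call the result $(f,b)$. Put $\gamma=b/\sigma$, and let
\[
\psi(s,x,y^\star)=\mathbf 1\{s=t\}\frac{\gamma\,c(x,y^\star)}{N_t\pi_0(t,x)} .
\]
Then $|f|\le\kappa$ and $|\psi|\le Cm^{-1/2}$. Write $\bar\psi$ for the conditional mean of $\psi$ given $(s,x)$ under $\PP_0$.

Define $\PP_\pm$, whose parameters we mark with primes, by setting $w'=1+f$ and
\[
FP'=FP-\gamma(1-\mu_t)\frac{FP(1-FP)}{n_{FP}},\qquad
FN'=FN+\gamma\mu_t\frac{FN(1-FN)}{n_{FN}} .
\]
At each wave, multiply the sub-probability law of being resident with values $(x,y^\star)$ by $(1+f)(1+\psi)$. Its total mass remains below one. Choose the law of $Y$ given $X$ to produce the resulting law of $Y^\star$ under the error rates $FP',FN'$. This is possible because all changes tend to zero uniformly and $P_s(Y=1\mid X)$ is bounded away from zero and one. The assumptions hold for $\PP_\pm$.

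\emph{Separation.} Since $P_tc=0$, the change in positivity is
\[
\frac{P_t\{c(1+f)(1+\psi)\}}{P_t\{(1+f)(1+\psi)\}}=\ip vf+\gamma\tau^2+o(R).
\]
The algebraic identity \eqref{eq:rg}, with primed parameters in place of estimates, now gives
\begin{equation}\label{eq:sep}
\mu_t'-\mu_t=\frac{\ip vf+\gamma\sigma^2}\chi+o(R)=\pm(1-\epsilon/2)R+o(R).
\end{equation}

The expected measure of test records is multiplied by $1+\psi$. Thus $\Sigma'=(1+o(1))\Sigma$ as quadratic forms. Also $\sigma'/\sigma\to1$, $N_t'/N_t\to1$ and
\[
\|(N_t'/N_t)v'-v\|\le C\kappa(m^{-1/2}+R)=o(R).
\]
It follows from \eqref{eq:R} that $R(\PP_\pm)/R\to1$.

\emph{Likelihood ratios.} The likelihood ratio of $\PP_\pm$ to $\PP_0$ is a product of independent factors $1+\zeta_i^\pm$, one for each individual and wave and one for each validation result. The terms $\zeta_i^\pm$ have mean zero and tend to zero uniformly. We compute their total second moment.
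\begin{itemize}
\item A test record, whether or not the person is also surveyed, has factor $1+\psi$. These records contribute $\gamma^2\tau^2$.
\item A survey-only record has factor $(1+\bar\psi)\{1+f/(1-\pi_0)\}$. The contribution of $\bar\psi$ is at most $\sup(\rho_s/\pi_0)\gamma^2\tau^2=o(1)$. These records therefore contribute $\ip f{\Sigma f}+o(1)$.
\item On the event of no record, the factor is fixed by the requirement of mean one. By Cauchy--Schwarz, its contribution is at most the preceding ones times the largest odds of a record, and so is $o(1)$.
\item The validation results contribute $\gamma^2(\sigma^2-\tau^2)$.
\end{itemize}
The total is $\ip f{\Sigma f}+b^2+o(1)$. Along subsequences it converges to some $J\le(1-\epsilon/2)^2z_\alpha^2$. The same calculation gives $\sum_iE_0(\zeta_i^++\zeta_i^-)^2\to0$.

A second-order expansion of the logarithm and the Lindeberg theorem show that the two log likelihood ratios converge jointly under $\PP_0$ to $\pm\sqrt J\,\mathcal N-J/2$, with $\mathcal N$ standard normal. The limiting likelihood ratios have mean one, so the likelihood ratios are uniformly integrable. Hence the least sum of error probabilities in testing $\PP_+$ against $\PP_-$ tends to
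\[
2\Phi(-\sqrt J)\ge2\Phi\{-(1-\epsilon/2)z_\alpha\}>2\alpha .
\]
Apply this to the test $\{\tilde Y>\mu_t\}$. Equation \eqref{eq:sep} and $\bar Y_t-\mu_t'=o_p(R)$ complete the proof. \qed

\section{Derivations for time-varying propensities}\label{app:logistic}

\subsection{Proof of Lemma~\ref{lem:overlap}}

The statements about $\bar n$ and $\tau^2$ follow from the definitions. Every polynomial $\varphi$ of degree at most $\ell$ satisfies $\varphi(t)^2\le C_\ell h^{-1}\sum_s\varphi(s)^2$ on the window. For bounded $h$ this is immediate. For large $h$ it follows from convergence of Riemann sums and equivalence of norms in finite dimension.

Apply this to $s\mapsto f(s,x)$ and use (O):
\[
P_tf(t,\cdot)^2\le\frac{C_\ell K_0}h\sum_sP_sf(s,\cdot)^2\le\frac{C_\ell K_0K}{\bar n}\ip f{\Sigma f}.
\]
As $\ip vf=P_t\{\bar c\,f(t,\cdot)/w\}$, we get $\ip vf^2\le C\,P_t\bar c^{\,2}\ip f{\Sigma f}/\bar n$. Now take $f=q$ and use $Q\le V$. \qed

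\subsection{Proof of Theorem~\ref{thm:logistic}(i)}

Take $\pi_0=m/N$ and $\tilde w=1$. Then $w(s,x)=\pi_0+e^{-x^\top\theta(s/L)}$, so (A2) holds with $K=1+e^{B_0}$. For the stated $h$,
\begin{equation}\label{eq:h}
\{(h-1)/L\}^\beta\le C(nh)^{-1/2},\qquad (nh)^{-1/2}\le\varrho,\qquad \bar n^{-1/2}\le\varrho+m^{-1/2}.
\end{equation}

\emph{Under (O).} Scale $k_0\propto e^{x^\top x'}$ so that $k(z,z)\le\kappa^2$ with $\kappa=1/(32K)$. The kernel $e^{x^\top x'}$ has feature map $(x^{\otimes i}/\sqrt{i!})_{i\ge0}$. The function $e^{-x^\top\theta}$ has coefficient vector $\Psi(\theta)=((-\theta)^{\otimes i}/\sqrt{i!})_{i\ge0}$.

The norm of a tensor product is the product of the norms. Leibniz's rule therefore gives $\|\theta^{\otimes i}\|_{C^\beta}\le(C_\beta B_0)^i$, with $C_\beta$ independent of $p$. Consequently
\[
\|\Psi\circ\theta\|_{C^\beta}\le\sum_{i\ge0}(C_\beta B_0)^i/\sqrt{i!}<\infty .
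\]
Expand this Hilbert-space-valued path at $t/L$ to degree $\ell$. Since constants also lie in $H$, we obtain $1-w=f+e$ on the window, with $\|f\|\le C$ and $|e|\le C\{(h-1)/L\}^\beta$. Theorem~\ref{thm:expansion}(ii), Lemma~\ref{lem:overlap} and \eqref{eq:h} give
\[
E|\hat T(c)-T(c)|\le C(\varrho+m^{-1/2})\qquad\text{for }c=1\text{ and }c=y^\star .
\]

Here $T(1)=1$. Considering separately whether $|\hat T(1)-1|\le1/2$ gives
\begin{equation}\label{eq:ratio}
|\hat y-T(y^\star)|\le2|\hat T(y^\star)-T(y^\star)|+2|\hat T(1)-1| .
\end{equation}
Also $E|T(y^\star)-FP-\chi\bar Y_t|\le N^{-1/2}\le m^{-1/2}$. The correction in \eqref{eq:est} is Lipschitz because $\hat\chi\ge1/3$. Adding the validation errors proves the bound.

\emph{Under (E).} If $h\le\ell$, use the single wave $t$ and degree zero instead; this changes only constants. Put $D_{j,s}=X_{j,s}\otimes(1,u_s,\dots,u_s^\ell)$. Let $\vartheta_0$ be the coefficients of the Taylor polynomial of $\theta$ in the variable $u_s$. They lie in a ball of known radius. Let $\hat\vartheta$ minimize, over that ball,
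\[
\mathcal L(\vartheta)=\frac1{Nh}\sum_{j,s}\Big\{\frac I{\pi_0}e^{-\vartheta^\top D_{j,s}}+(\omega-I)\vartheta^\top D_{j,s}\Big\}.
\]
Its gradient at $\vartheta_0$ is $(Nh)^{-1}\sum(\omega-I/\pi)D_{j,s}$ plus a Taylor remainder. The variance calculation in Appendix~\ref{app:decomp} and \eqref{eq:h} give $E\|\nabla\mathcal L(\vartheta_0)\|\le C\bar n^{-1/2}$.

On the ball, the Hessian is at least $\Gamma/C$, where $\Gamma=(mh)^{-1}\sum ID_{j,s}D_{j,s}^\top$. Condition (E) and equivalence of polynomial norms give $E\Gamma\succeq1/C$. By independence of individuals, each entry of $\Gamma$ has variance at most $C(mh)^{-2}\sum_jE(\sum_sI)^2\le C/m$. Outside an event of probability $C/m$, strong convexity thus yields $\|\hat\vartheta-\vartheta_0\|\le C\|\nabla\mathcal L(\vartheta_0)\|$.

Use the weights $\pi_0+e^{-\hat\vartheta^\top D_{j,t}}$ in place of $\hat w_j$ in \eqref{eq:est}. Their relative error is at most $C\|\hat\vartheta-\vartheta_0\|$, which changes $\hat y$ by at most a constant multiple of the same amount. With the true weights, $\hat T(c)-T(c)=M_0$, whose second moment is $O(1/m)$. Finish with \eqref{eq:ratio} as before. \qed

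\subsection{Proof of Theorem~\ref{thm:logistic}(ii)}

Use identically distributed individuals and independent waves, with $X\in\{e_1,e_2\}$, the first two coordinate vectors. We first bound the error for $\mu_t$. If two laws have Kullback--Leibler divergence at most $1/2$, Pinsker's inequality shows that any estimator has, under one of them, mean absolute error at least a quarter of the difference in $\mu_t$. Below, $c_0>0$ is a small constant and $FP=FN=1/4$ unless stated otherwise.

For a function $b$ on $[0,1]$ with $|b|\le1/2$, write $b_s=b(s/L)$ and set
\begin{equation}\label{eq:two}
e^{-\theta_1}=1+b,\quad e^{-\theta_2}=1-b,\quad
P_s(e_1)=\frac{1+\pi_0+b_s}{2(1+\pi_0)},\quad Y=\mathbf 1\{X=e_1\},
\end{equation}
with the other coordinates of $\theta$ equal to zero. Both strata have probability in $[1/4,3/4]$, so (O) holds, as does (E) when $p=2$. The probability of being tested and in a given stratum is $\pi_0/\{2(1+\pi_0)\}$, whatever $b$ is. The test records therefore carry no information about $b$. Given those records, an untested respondent is in the first stratum with probability $(1+b_s)/2$. The divergence from the law with $b=0$ is at most $n\sum_sb_s^2$.

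Choose a smooth $\varphi:\mathbb R\to[0,1]$ supported on $[-1,1]$, with $\varphi(0)=1$, and let
\[
b(u)=c_0\varrho\,\varphi\{(u-t/L)\varrho^{-1/\beta}\}.
\]
Then $\|\theta\|_{C^\beta}\le Cc_0\le B_0$. The divergence is at most $c_0^2n\varrho^2(1+2L\varrho^{1/\beta})\le3c_0^2$, while $\mu_t$ changes by at least $c_0\varrho/4$. This gives the term $\varrho$.

For the other terms, start from $\theta=0$, uniform $X$, and an independent $Y$ with mean $1/2$. Changing the mean of $Y$ at wave $t$ by $c_0m^{-1/2}$ costs divergence $O(c_0^2)$, since at most $m$ tests are expected. Next, change $FP$ by $c_0n_{FP}^{-1/2}$ and adjust the mean of $Y$ at every wave so that the mean of $Y^\star$ is unchanged. Only the validation data change in law. The divergence is $O(c_0^2)$, and $\mu_t$ changes by order $c_0n_{FP}^{-1/2}$. The same argument applies to $FN$. The worst-case error for $\mu_t$ is thus at least $\mathfrak r/C$.

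It remains to pass to the realized prevalence. Let $\mathcal R$ be the worst-case error of a given estimator for $\bar Y_t$. Since $E|\bar Y_t-\mu_t|\le N^{-1/2}$ under these laws,
\[
\mathcal R\ge\mathfrak r/C-N^{-1/2}.
\]
Under the starting law of the previous paragraph, the number $N'$ of individuals untested at wave $t$ has mean at least $N/2$. Given the data, their statuses are independent fair coins. Hence
\[
\mathcal R\ge\frac{E\sqrt{N'}}{CN}\ge\frac{EN'}{CN^{3/2}}\ge\frac1{2C\sqrt N}.
\]
Combining the last two displays and enlarging $C$ gives $\mathcal R\ge\mathfrak r/C$. \qed

\end{document}
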